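# Uniformizing Density-Based Mapper: Nearly Optimal Distortion for Slowly Varying Widths

Claude

*Autonomous unpublished manuscript*

## Abstract

Ruscitti and McInnes asked whether their density-based Mapper is equivalent to standard Mapper run after a uniformization of the data. We study this question for Mapper built from connected components. We call two Mappers equivalent with distortion $D$ if their covers refine each other after the resolution is changed by a factor $D$. For a fixed, slowly varying density estimate, an explicit change of lens gives such an equivalence, with $D$ an absolute constant.

The problem is harder when the density estimate changes with the resolution. Suppose that the kernel widths vary slowly and shrink at a definite rate, and that the nodes are comparable to the balls of some metric. We construct one lens, with as many coordinates as the original, that works over a range of resolutions of ratio $\Delta$. Its distortion is $O(\log\Delta)$ for scalar lenses and $O(\log\Delta\,\log\log\Delta)$ in any fixed dimension. In every dimension, some examples satisfying these hypotheses force distortion $\Omega(\log\Delta)$ on all such lenses. The upper bounds come from a nearly sharp quantitative form of a theorem of David on Lipschitz light maps.

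## 1. Introduction

Mapper summarizes a space $X$ through a function $f:X\to\mathbb R^l$, called the lens. It covers $\mathbb R^l$ by cubes, splits their preimages into connected pieces, and returns the nerve of these pieces (Singh et al., 2007). One cube size has to serve the whole dataset, which causes trouble when a dense branch and a sparse branch have the same lens values. Ruscitti and McInnes (2024) met this problem in temporal topic modelling. Their *density-based Mapper* gives each point its own width, determined by the density of nearby lens values.

They close by asking whether their algorithm amounts to a uniformization in the style of UMAP (McInnes et al., 2018), followed by standard Mapper. They also suggest that this might indicate how to treat lenses with several coordinates. There are two senses of uniformization here. UMAP changes the *metric* so that all neighbourhoods have the same size. Mapper does not cover a space by metric balls, so it needs a new *lens*. That lens should serve many resolutions at once, since comparing resolutions is how practitioners decide which features to trust. It should also have no extra coordinates, since the size of a cubical cover is exponential in their number.

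We determine the cost of such a lens almost exactly. Throughout, equivalence means mutual refinement of covers, rather than isomorphism of graphs. If the widths are multiples of one slowly varying function, the cost is an absolute constant in every dimension (Theorem 6). Our main result allows the density to be re-estimated at each resolution. It assumes slowly varying widths that shrink at a definite rate, and that a uniformizing metric exists. Over a range of resolutions of ratio $\Delta$, it gives distortion $O(\log\Delta)$ for $l=1$ and $O(\log\Delta\log\log\Delta)$ for fixed $l\ge2$ (Theorem 13). Under the same hypotheses, distortion $\Omega(\log\Delta)$ can be necessary for every $l$ (Theorem 16). In particular, the exponent of the logarithm is one in all dimensions.

Earlier work on Mapper varies the cover of the lens-space (Deb et al., 2018), compares towers of covers for a given lens (Dey et al., 2016), or designs a lens that produces one prescribed graph (Alvarado et al., 2024). The work closest to ours is in metric geometry. A lens whose Mapper nodes are comparable to balls at every scale is essentially a *Lipschitz light map* in the sense of Cheeger and Kleiner (2013). David (2021) showed that non-abelian Carnot groups have no such map to any Euclidean space. He later proved that if $(X,d)$ has Nagata dimension $l$, then every snowflake $(X,d^{1-\theta})$ has one to $\mathbb R^l$ (David, 2023). That proof adds up one map per scale, following Assouad (1983). For each term of such a sum to dominate the coarser terms, the ratio between scales must be exponential in $1/\theta$.

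For bounded spaces and small $\theta$, our Theorem 12 gives distortion $O(\theta^{-1}\log\theta^{-1})$, and $O(\theta^{-1})$ when $l=1$. The order $\theta^{-1}$ cannot be improved. We know of no earlier bound that is close to linear. Naor and Neiman (2012) treat the analogous question for embeddings of doubling spaces, where the target dimension is larger. Aliaga and Medina (2026) study the distortion of Lipschitz light maps as the dimension grows, and arXiv:2612.39755 studies Nagata dimension with logarithmic losses.

Section 2 sets up the problem and treats a fixed density estimate. Section 3 describes one round of our construction, and Section 4 iterates it to prove the main theorem. Section 5 gives the lower bound.

## 2. Kerneled Covers and Uniformization

Let $X$ be a compact, connected, locally path-connected metrizable space. It may be a manifold, or the neighbourhood graph of a dataset with the lens interpolated along edges. Lenses are continuous, and $|\cdot|$ is the maximum norm on $\mathbb R^l$. The *oscillation* of a map on a set is the diameter of the image of that set.

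### 2.1 Metric Perspective on Kerneled Covers

Let $d_f(x,y)$ be the infimum of the oscillation of $f$ on paths from $x$ to $y$. This is the usual continuous pseudometric associated with the Reeb space of $f$. We write $B_f(x,r)$ for its open balls.

**Definition 1 (Kerneled cover).** A width $w:X\to(0,\infty)$ is *slowly varying* if
$$|w(x)-w(y)|\le d_f(x,y)/4\qquad\text{for all }x,y\in X.$$
Choose midpoints $m\in\mathbb R^l$ so that every $x$ has one with $|f(x)-m|\le w(x)/2$. The *kerneled cover of width $w$* consists of the connected components, called *nodes*, of the sets
$$V_m=\{x\in X : |f(x)-m|<w(x)\}.$$
The *standard cover* $\mathcal S_r(f)$ is the case $w\equiv r$, with midpoints $r\mathbb Z^l$.

For $l=1$ these are the square-kernel covers of Ruscitti and McInnes, with slow variation as an added hypothesis. This hypothesis puts no bound on $\max w/\min w$, even within one level set.

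**Proposition 2.** *Let $w$ be slowly varying. Then each ball $B_f(x,w(x)/4)$ lies in a node, and any two points $x,y$ of a node satisfy $d_f(x,y)\le4w(x)$.*

*Proof.* Choose $m$ with $|f(x)-m|\le w(x)/2$. Along a path from $x$ on which $f$ oscillates by less than $w(x)/4$, we have $|f-m|<\frac34w(x)$ and $w\ge\frac{15}{16}w(x)$. The path therefore stays in $V_m$.

Next, let $W$ be the supremum of $w$ on a node. Nodes are path-connected, so $d_f\le2W$ on this node. Slow variation gives $W\le w(x)+W/2$, and hence $W\le2w(x)$. ∎

### 2.2 Two Kinds of Uniformization

Write $\mathcal U\prec\mathcal V$ if every member of $\mathcal U$ lies in a member of $\mathcal V$.

**Definition 3 (Uniformization).** Let $(\mathcal V_t)_{0<t\le1}$ be covers of $X$ by connected open sets, again called nodes.

1. A lens $g$ *uniformizes* the family on $I\subset(0,1]$ with *distortion* $D\ge1$ if
$$\mathcal S_t(g)\prec\mathcal V_t\prec\mathcal S_{Dt}(g)\qquad\text{for all }t\in I.$$
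2. A continuous pseudometric $d$ is a *uniformizing metric* with constant $A\ge1$ if, for all $t$, every open $d$-ball of radius $t$ lies in a node of $\mathcal V_t$, and every node of $\mathcal V_t$ has $d$-diameter at most $At$.

Refinements induce maps of nerves that are unique up to homotopy. A uniformizing lens therefore interleaves the two families of Mapper complexes, as in Dey et al. (2016). If $g$ uniformizes on all of $(0,1]$, then $4d_g$ is a uniformizing metric by Proposition 2. So the existence of a metric is necessary for that. It is also easy to arrange.

**Proposition 4.** *Let $\mathcal V_t$ be kerneled covers whose widths $w_t$ are slowly varying and satisfy $w_{\lambda t}\le2\lambda w_t$ for all $\lambda,t\in(0,1]$. Then there is a uniformizing metric with $A=34$.*

*Proof.* We use a version of the distance ratio metric (Vuorinen, 1988),
$$j_t(x,y)=\log\left(1+\frac{d_f(x,y)}{4\min(w_t(x),w_t(y))}\right).$$
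To check $j_t(x,z)\le j_t(x,y)+j_t(y,z)$, assume $w_t(x)\le w_t(z)$ and use $4w_t(y)\le4w_t(x)+d_f(x,y)$. Set $d=\sup_t t\min(1,j_t)$. For every $\delta>0$ we have $d\le\max(\delta,C_\delta d_f)$ for some $C_\delta$, so $d$ is continuous.

If $x$ and $y$ share a node of $\mathcal V_t$, Proposition 2 gives $j_{t'}(x,y)\le2t/t'$ for $t'\ge t$. Thus $d(x,y)\le2t$. If $d(x,y)<t/17$, then $j_t(x,y)<\log(17/16)$, so $d_f(x,y)<w_t(x)/4$. Hence $17d$ is the required metric. ∎

**Example 5.** For a probability measure $\mu$ on $X$, put $\beta_s(x)=\inf\{r:\mu(B_f(x,r))\ge s\}$, and assume that this is positive. For an empirical measure and $s=k/n$, it is the lens distance to the $k$th nearest neighbour along the Reeb space. The width $\beta_s/4$ is slowly varying. Proposition 4 applies to $w_t=t\beta_{s(t)}/4$ for any non-decreasing $s(t)$. If $\mu(B_f(x,2r))\le2^Q\mu(B_f(x,r))$ for all $x$ and $r$, it also applies to $w_t=\beta_{t^Q}/4$.

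### 2.3 Uniformizing a Fixed Density Estimate

Suppose that $w_t=tw$. The obvious candidate for the new lens is $f/w$, but it is too sensitive to changes in $w$ wherever $|f|$ is much larger than $w$. Folding removes this sensitivity. Folding maps were also used by Freeman (2022) to construct Lipschitz light maps on arcs.

Let $z(y)=\operatorname{dist}(y,2\mathbb Z)$. Write $\nu>0$ as $2^k\xi$ with $k\in\mathbb Z$ and $\xi\in[1,2)$, and define
$$F(y,\nu)=z\big(\xi\,z(2^ky)\big).$$

**Theorem 6.** *Let $f:X\to\mathbb R^l$ be a lens, let $w$ be slowly varying, and let $\mathcal V_t$ be a kerneled cover of width $tw$. Put $g_i=F(f_i,32/w)$ for $1\le i\le l$. Then $25g$ uniformizes $(\mathcal V_t)$ on $(0,1]$ with distortion $14000$.*

*Proof.* The identities $z(z(y))=z(y)$ and $z(2z(y))=z(2y)$ show that $F$ is continuous. It is $\nu$-Lipschitz in $y$ and $2$-Lipschitz in $\log\nu$. The map $z$ shortens an interval of length at most $1$ by a factor of at most $2$. So $F(\cdot,\nu)$ oscillates by at least $\nu\delta/4$ on an interval of length $\delta\le1/\nu$.

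Take a path from $x$ on which $f$ has oscillation $\delta\le w(x)/32$. On it, $|\log(w/w(x))|\le\delta/(2w(x))$, so $g_i$ is within $\delta/w(x)$ of $F(f_i,32/w(x))$. The oscillation of $g$ thus lies between $6\delta/w(x)$ and $34\delta/w(x)$. For larger $\delta$, use an initial subpath and the bound $0\le g_i\le1$. We obtain
$$\min\left(\frac16,\frac{6d_f(x,y)}{w(x)}\right)\le d_g(x,y)\le\frac{34d_f(x,y)}{w(x)}.$$
Proposition 2, applied to both lenses, gives $\mathcal S_{t/25}(g)\prec\mathcal V_t\prec\mathcal S_{560t}(g)$. ∎

### 2.4 The Dimension of a Family of Covers

For general widths, the original lens is used only to bound a dimension. An *$s$-chain* is a finite sequence in which consecutive points are at distance less than $s$.

**Definition 7.** A pseudometric space has *Nagata dimension at most $l$ with constant $c_0\ge1$* if, for every $s>0$, it is a union $X_0\cup\dots\cup X_l$ such that every $s$-chain within one $X_i$ has diameter at most $c_0s$.

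**Proposition 8.** *Let $d$ be a uniformizing metric for $(\mathcal V_t)$ with constant $A$. Assume one of the following.*

*(a) The $\mathcal V_t$ are kerneled covers for a lens $f:X\to\mathbb R^l$. Their widths are slowly varying and satisfy $w_{t/B}\le w_t/2$ for a constant $B>1$.*

*(b) For each $t$, no point lies in more than $l+1$ nodes of $\mathcal V_t$.*

*Then $\min(d,1)$ is a uniformizing metric with constant $A$. It has Nagata dimension at most $l$, with a constant depending only on $l$, $A$ and, in case (a), $B$.*

For $l=1$, case (b) includes the regular covers of Ruscitti and McInnes, with any kernel. The proof uses standard devices from dimension theory (Lang and Schlichenmaier, 2005) and shifted grids (Chan, 1998).

*Proof.* Truncation does not change open balls of radius at most $1$, so assume $d\le1$. Only small $s$ then need attention.

(a) Put $b=l+2$ and choose an integer $N$ with $2^N>64b^3$. Given $s\le B^{-N}$, let $t=B^Ns$ and $w=w_t$. For $0\le i\le l$, let $\Sigma_{i,k}$ be the set of points of $\mathbb R^l$ with some coordinate in $b^k(\mathbb Z+\frac i{l+1})$. Since $b\equiv1\pmod{l+1}$, we have $\Sigma_{i,k+1}\subset\Sigma_{i,k}$. Let $k(x)$ be the largest integer with $b^{k(x)+1}\le w(x)/8$, and set
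$$X_i=\{x:\operatorname{dist}(f(x),\Sigma_{i,k(x)})\ge b^{k(x)}/(2b)\}.$$
Each coordinate of $f(x)$ excludes at most one $i$, so these sets cover $X$.

Fix $x_0\in X_i$ and put $q=k(x_0)+1$. Let $U$ be the component of $X\setminus f^{-1}(\Sigma_{i,q})$ containing $x_0$. Then $U\subset B_f(x_0,w(x_0)/4)$, so $U$ has $d$-diameter at most $At$. Moreover, $w\le2w(x_0)$ on $U$, and hence $k\le q$ there. It follows that
$$B_f\big(x,w(x)/(16b^3)\big)\subset U\qquad\text{for all }x\in U\cap X_i.$$
If $d(x,y)<s$, then $x$ and $y$ share a node of $\mathcal V_s$, so $d_f(x,y)\le4w_s(x)<w(x)/(16b^3)$. Thus an $s$-chain in $X_i$ starting at $x_0$ never leaves $U$. We may take $c_0=AB^N$.

(b) For each $x$, sort the numbers $\min(t,d(x,X\setminus V))$, for $V\in\mathcal V_t$, in decreasing order, padding with zeros. The first is $t$ and the $(l+2)$nd is $0$. Put $x$ in $X_i$ if the gap after the $(i+1)$st is at least $t/(l+1)$. Along a $t/(2l+2)$-chain in $X_i$, the set of the first $i+1$ nodes cannot change. The chain therefore lies in one node, and we may take $c_0=(2l+2)A$. ∎

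## 3. Construction of the Lens

In this section, $(X,d)$ is any pseudometric space of Nagata dimension at most $l\ge1$, with constant $c_0$. Using the Kuratowski embedding, we regard $X$ as a subset of a normed space $Z$, identifying points at distance zero. Put $c=5c_0+5$.

Our task is to make a Lipschitz map oscillate on every long path near $X$, while increasing its Lipschitz constant by a factor of only $1+O(\varepsilon)$. Adding a new term everywhere would cost too much. Instead, we flatten the map on thin walls, which a long path must cross unless the map already oscillates on it. We add the new term only inside these walls.

A wall can cheaply flatten only one direction. We therefore keep the derivative close to rank one, and restore this property at the end of each round. The restoring step is a corrugation in the spirit of Nash (1954). It uses the small loops familiar from Legendrian approximation in contact geometry.

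### 3.1 Test Functions

**Proposition 9.** *For every $s>0$ there is a $1$-Lipschitz map $u^s:Z\to[0,s]^l$ with the following property. It has oscillation $s$ on every path that has diameter at least $cs$ and lies in the open $s$-neighbourhood of $X$.*

*Proof.* Take the sets $X_i$ of Definition 7 at scale $5s$. For $1\le i\le l$, put
$$u^s_i=\min\big(s,(\operatorname{dist}(\cdot,X_i)-s)_+\big).$$
Suppose that $u^s$ oscillates by less than $s$ on a path in the $s$-neighbourhood of $X$. If the path comes within $s$ of some $X_i$ with $i\ge1$, then it stays in the open $2s$-neighbourhood of that $X_i$. Otherwise it stays in the $s$-neighbourhood of $X_0$. In either case, an $s$-chain along the path can be moved by less than $2s$ to a $5s$-chain in one $X_i$. The path has diameter at most $5c_0s+4s<cs$. ∎

### 3.2 Maps of Nearly Rank One

All functions below are Lipschitz on $Z$. A dot denotes the derivative along a unit-speed line. Statements about derivatives are meant to hold almost everywhere on every such line. Define
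$$K_2=40c,\qquad K_{i+1}=11K_i^2,\qquad\tau=1/K_{l+1}.$$
Note that $\tau\le1/(40c)$ and $\tau\le1/(2l)$.

**Definition 10.** Given $g:Z\to\mathbb R^l$ and $p_2,\dots,p_l:Z\to[-1,1]$, put
$$Q_j(\sigma)=|\dot g_j-p_j\dot g_1|+\sigma|\dot p_j|.$$
The map $g$ is *$s$-admissible* if $|\dot g_1|\le1$ and the $p_j$ can be chosen so that $Q_j(s)\le\tau$ for $2\le j\le l$.

For $l=1$, this just says that $g$ is $1$-Lipschitz. To *slide* $g$ by a bounded function $\delta$ is to add $\delta$ to $g_1$ and $p_j\delta$ to each other $g_j$. This adds $\delta\dot p_j$ to $\dot g_j-p_j\dot g_1$. Therefore
$$Q_j^{\rm new}(\sigma')\le Q_j(\sigma)\qquad\text{whenever }\sigma'+\sup|\delta|\le\sigma.\tag{1}$$

### 3.3 Parameter Selection

Fix $0<\varepsilon\le1/(16l)$ and $s>0$. Let $\Lambda=1$ if $l=1$, and $\Lambda=\log(1+1/\varepsilon)$ otherwise. Put
$$t=\frac s\varepsilon,\qquad\rho=\frac{\tau s}{48},\qquad\sigma_2=\frac{\tau\rho}{2\Lambda},\qquad\sigma_{i+1}=\frac{\sigma_i}{16K_i}.$$

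Let $\varphi:\mathbb R\to\mathbb R$ be the continuous function that vanishes on $[0,\tau s/2]$, is affine on $[\tau s/2,\tau t/2]$, and satisfies $\varphi(y+\tau t/2)=\varphi(y)+\tau t/2$. We call the maximal intervals on which it is constant *plateaus*. Elsewhere its slope is $1/(1-\varepsilon)$, and $|\varphi(y)-y|\le\tau s/2$ for all $y$.

The algorithm produces a set $Y\subset Z$ and uses three cutoffs $\chi,a,b$. They are continuous functions of $\operatorname{dist}(\cdot,Y)/\rho$ that fall from $1$ to $0$ on $[1,2]$, $[2,3]$ and $[3,4]$ respectively, and are constant elsewhere. On these intervals we take $\chi$, $\log(a+\varepsilon)$ and $b$ to be affine. Thus, for $l\ge2$,
$$|\dot a|\le\Lambda(a+\varepsilon)/\rho.\tag{2}$$

### 3.4 One Round of the Construction

**Algorithm.** One round at scale $s$.

Input: An $s$-admissible map $g$, with its functions $p_j$.

Output: A map $g'$.

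1. *Walls.* For $i=1,\dots,l$ in turn, put $v=g_1+\tau u_i^t$ and slide $g$ by $\varphi(v)-v$. Let $Y$ be the set of points at which one of these $l$ functions $v$ equals the midpoint of a plateau.
2. *Oscillation.* Add $8c\tau\chi\,u^{\rho/c}$ to $g$.
3. *Corrugation.* For $i=2,\dots,l$ in turn, put $K=K_i$ and $r=\sigma_{i+1}$. From the current $g_i$, compute
$$\delta=8Krb\sin\frac{g_i}r,\qquad G=g_i+\frac r2\sin\frac{2g_i}r,\qquad P=\frac1{4K}\cos\frac{g_i}r.$$
Slide $g$ by $\delta$. Then replace the resulting pair $(g_i,p_i)$ by $(1-a)(g_i,p_i)+a(G,P)$.

Return the final map as $g'$.

**Proposition 11.** *There are constants $\eta\in(0,1)$ and $C_1$, depending only on $l$ and $c_0$, such that:*

1. *$|g'-g|\le s$ everywhere;*
2. *$g'/\kappa$ is $s/(C_1\Lambda)$-admissible whenever $(1+4\varepsilon)^l\le\kappa\le2$;*
3. *$g'$ oscillates by at least $3\eta s$ on every $\eta s$-chain in $X$ of diameter at least $cs/\varepsilon$.*

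*Proof.* The three steps move $g$ by at most $l\tau s/2$, $8\tau\rho$ and $\sum_i\sigma_i/2\le\tau\rho/2$ respectively. The total is at most $l\tau s$, which proves the first claim.

*Derivatives after Step 1.* Each slide replaces $g_1$ by $\varphi(v)-\tau u_i^t$. The derivative of this function is either $-\tau\dot u_i^t$ or $(\dot g_1+\varepsilon\tau\dot u_i^t)/(1-\varepsilon)$. Hence
$$|\dot g_1^{\rm new}|\le(1+4\varepsilon)\max(\tau,|\dot g_1|).$$
In particular, $|\dot g_1|\le(1+4\varepsilon)^l\le2$ throughout this step, and each $v$ is $3$-Lipschitz. By (1), we finish with $Q_j(\sigma_2)\le Q_j(s/2)\le\tau$.

Let $W$ be the open $4\rho$-neighbourhood of $Y$. On the ball of radius $4\rho=\tau s/12$ about a point of $Y$, the corresponding $v$ stays in a plateau. There $|\dot g_1|\le\tau$ just after that slide, and $|\dot g_1|\le2\tau$ after the remaining slides. Consequently, at the end of Step 1,
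$$|\dot g|\le3\tau\quad\text{on }W.\tag{3}$$

*Derivatives after Step 2.* The added term is $16c\tau$-Lipschitz and vanishes where $a<1$. We now have $|\dot g|\le K_2\tau$ on $W$. We also have $Q_j(\sigma_2)\le33c\tau$ everywhere, and $Q_j(\sigma_2)\le\tau$ where $a<1$.

*Derivatives in Step 3.* We show by induction that the following hold before pass $i$, for $2\le i\le l+1$. The case $i=l+1$ refers to the output.

- On $W$, we have $|\dot g|\le K_i\tau$.
- For $j<i$, we have $Q_j(\sigma_i)\le(1+\varepsilon)\tau$ everywhere.
- For $j\ge i$, we have $Q_j(\sigma_i)\le33c\tau$ everywhere, and $Q_j(\sigma_i)\le\tau$ where $a<1$.

In pass $i$, we have $|\delta|\le\sigma_i/2$ and $r\le\sigma_i/2$. So (1) preserves the bounds on $Q_j$ for $j\ne i$. Where $a>0$, the function $b$ is locally equal to $1$, and therefore
$$\dot G=2\cos^2(g_i/r)\,\dot g_i=P\dot\delta.$$
Write tildes for the functions after the pass. This identity gives
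$$\dot{\tilde g}_i-\tilde p_i\dot{\tilde g}_1=(1-a)(\dot g_i-p_i\dot g_1+\delta\dot p_i)-aP\dot g_1+(G-g_i-p_i\delta)\dot a.$$
We also have
$$\dot{\tilde p}_i=(1-a)\dot p_i+a\dot P+(P-p_i)\dot a.$$
On $W$, both $|P\dot g_1|$ and $r|\dot P|$ are at most $\tau/4$. Furthermore,
$$|G-g_i-p_i\delta|+r|P-p_i|\le\tfrac12\sigma_i+\tfrac52r\le\sigma_2.$$
Combining these estimates with (2), we find
$$\tilde Q_i(r)\le(1-a)\tau+\frac{a\tau}2+\frac{(a+\varepsilon)\tau}2\le(1+\varepsilon)\tau.$$
Finally, $|\dot\delta|\le8K^2\tau+\tau$ on $W$, so $|\dot{\tilde g}_1|\le10K^2\tau$ there. For $j\ge2$, it follows that $|\dot{\tilde g}_j|\le10K^2\tau+33c\tau\le K_{i+1}\tau$ on $W$. This completes the induction.

The output satisfies $|\dot g'_1|\le K_{l+1}\tau=1$ on $W$. Outside $W$, Steps 2 and 3 change nothing, so $|\dot g_1'|\le(1+4\varepsilon)^l$. Hence $g'/\kappa$ is $(\sigma_{l+1}/2)$-admissible. Since $\sigma_{l+1}$ is a constant multiple of $s/\Lambda$, the second claim follows. We also see that $g'$ is $3$-Lipschitz.

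*Oscillation.* Let $\gamma$ be a path of diameter at least $ct$ in the open $\rho/c$-neighbourhood of $X$. We claim that $g'$ oscillates by at least $\tau\rho$ on $\gamma$. If the input map oscillates by at least $\tau t/4$, then $g'$ oscillates by at least $\tau t/4-2l\tau s\ge\tau\rho$.

Otherwise, use Proposition 9 to choose $i$ such that $u_i^t$ oscillates by $t$ on $\gamma$. The $i$th function $v$ then oscillates by at least $\tau t-\tau t/4-l\tau s>\tau t/2$. It must take the midpoint value of some plateau, so $\gamma$ passes through a point $y\in Y$.

Choose a subpath of diameter at least $\rho$ in the closed ball of radius $\rho$ about $y$. By (3), the map produced by Step 1 oscillates by at most $6\tau\rho$ on this subpath. By Proposition 9, the term added in Step 2 oscillates by $8\tau\rho$. Step 3 reduces the oscillation by at most $\tau\rho$, which proves the claim.

Now put $\eta=\tau^2/288$, so that $\tau\rho=6\eta s$. Join the consecutive points of an $\eta s$-chain by segments. The resulting path lies within $\eta s/2<\rho/c$ of the chain. Since $g'$ is $3$-Lipschitz, its oscillation on the chain is at least $6\eta s-3\eta s$. ∎

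## 4. Convergence to a Uniformizing Lens

We now run the algorithm at a geometric sequence of scales. The Lipschitz constants grow slowly enough that the limit is almost Lipschitz.

### 4.1 The Limit Map

**Theorem 12.** *Let $(X,d)$ be a pseudometric space of Nagata dimension at most $l\ge1$, with constant $c_0$. There are $\theta_0\in(0,1/4]$ and $C\ge1$, depending only on $l$ and $c_0$, with the following property. For $0<\theta\le\theta_0$, put*
$$D_\theta=\begin{cases}C\theta^{-1},&l=1,\\ C\theta^{-1}\log\theta^{-1},&l\ge2.\end{cases}$$
*Then there is a map $g:X\to\mathbb R^l$ such that:*

1. *$|g(x)-g(y)|\le d(x,y)^{1-\theta}$ for all $x,y\in X$;*
2. *for all $t\in(0,1]$, the map $g$ oscillates by at least $t^{1-\theta}/D_\theta$ on every $(t/D_\theta)$-chain of diameter at least $t$.*

*Proof.* Put $\varepsilon=\theta/(16l)$, $\lambda=\max(C_1\Lambda,4/\eta)$ and $\kappa=\lambda^\theta$. Then $(1+4\varepsilon)^l\le e^{\theta/4}\le\kappa$. Since $\theta\log\lambda\to0$ as $\theta\to0$, we can choose $\theta_0$ so that $\kappa\le2$. Let $t_k=\lambda^{-k}$ and $s_k=\varepsilon t_k/c$.

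Start with $g^0=0$, which is admissible with $p_j=0$. Given that $\kappa^{-k}g^k$ is $s_k$-admissible, run one round on it at scale $s_k$. Multiply the output by $\kappa^k$ to obtain $g^{k+1}$. By Proposition 11, the map $\kappa^{-k-1}g^{k+1}$ is $s_{k+1}$-admissible, and $|g^{k+1}-g^k|\le\kappa^ks_k$. Since $\kappa/\lambda\le1/2$, the sequence has a uniform limit $g$, with
$$|g-g^k|\le2\kappa^ks_k.\tag{4}$$

The map $g^k$ is $2\kappa^k$-Lipschitz. If $0<d(x,y)\le1$, choose $k$ with $t_k\le d(x,y)<\lambda t_k$. Since $\kappa^k=t_k^{-\theta}$, we get
$$|g(x)-g(y)|\le2\kappa^kd(x,y)+4\kappa^ks_k\le3t_k^{-\theta}d(x,y)\le6d(x,y)^{1-\theta}.$$
For $d(x,y)>1$, the same final bound follows from (4) with $k=0$.

Given $t\in(0,1]$, choose $k$ with $t_k\le t<\lambda t_k$. By (4), we have $|g-g^{k+1}|\le\eta\kappa^ks_k$. On any $\eta s_k$-chain of diameter at least $t$, Proposition 11 then shows that $g$ oscillates by at least
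$$(3\eta-2\eta)\kappa^ks_k\ge\frac{\eta\varepsilon}{c\lambda}\,t^{1-\theta}.$$
Also, $\eta s_k\ge\eta\varepsilon t/(c\lambda)$. So $g/6$ has both properties for any $D_\theta\ge6c\lambda/(\eta\varepsilon)$, and this quantity is $O(\Lambda/\theta)$. ∎

Suppose that $X$ has diameter at most $1$, and give it the snowflake metric $d^{1-\theta}$. The theorem says that $g$ is $1$-Lipschitz, and that any $r$-chain on which $g$ oscillates by at most $r$ has diameter at most $2D_\theta r$. This is the Lipschitz light property, with the distortion announced in the introduction.

### 4.2 Equivalence with Standard Mapper

**Theorem 13.** *Let $(\mathcal V_t)_{0<t\le1}$ have a uniformizing metric with constant $A$, and let it satisfy (a) or (b) of Proposition 8. For every $\Delta\ge16$, there is a lens $X\to\mathbb R^l$ that uniformizes the family on $[1/\Delta,1]$ with distortion at most*
$$C\log\Delta\quad\text{if }l=1,\qquad C\log\Delta\,\log\log\Delta\quad\text{if }l\ge2.$$
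*The constant $C$ depends only on $l$, $A$ and, in case (a), $B$.*

*Proof.* Let $d\le1$ be the metric from Proposition 8. Apply Theorem 12 with $\theta=\min(\theta_0,1/\log\Delta)$. The resulting map $g$ is continuous because $d$ is.

Suppose that $r\le t^{1-\theta}/(5D_\theta)$. On a node of $\mathcal S_r(g)$, the oscillation of $g$ is at most $2r<(t/2)^{1-\theta}/D_\theta$. Any two points of the node are joined within it by arbitrarily fine chains, so their distance is less than $t/2$. The node therefore lies in a $d$-ball of radius $t$, and $\mathcal S_r(g)\prec\mathcal V_t$.

Conversely, a node of $\mathcal V_t$ is connected, and $g$ oscillates on it by at most $At^{1-\theta}$. Hence $\mathcal V_t\prec\mathcal S_r(g)$ whenever $r\ge3At^{1-\theta}$.

For $t\in[1/\Delta,1]$ we have $t\le t^{1-\theta}\le3t$. So the lens $5D_\theta g$ uniformizes the family with distortion $45AD_\theta$. ∎

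The two refinements in this proof hold for every $t\in(0,1]$. If we allow the resolution to be relabelled as $t^{1-\theta}$, one lens therefore serves all resolutions, with distortion $O(D_\theta)$.

## 5. An Example with Logarithmic Distortion

In this section we show that the factor $\log\Delta$ is necessary. The example contains cubes that are tied by many paths of equal length to two common endpoints. A uniformizing lens must vary across each cube, and this makes it steeper along one of the paths. We then repeat the argument inside that path. Recursive slope arguments of this kind go back to Laakso (2002) and Lang and Plaut (2001).

### 5.1 The Space and Its Lens

We define spaces $E_j$ and $R_j$, each with two *terminals*, called its top and bottom. Cubes carry the maximum norm.

- $E_0$ is a segment of length $2$, and its ends are its terminals.
- $R_0$ is the cube $[-1,1]^l$ with two unit edges attached at its centre. Their free ends are its terminals.
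- $E_{j+1}$ consists of copies of $E_j$, $R_j$ and $E_j$, joined in series at their terminals.
- $R_{j+1}$ consists of $3^l$ copies of $R_j$, whose cubes are glued to form $[-3^{j+1},3^{j+1}]^l$. A new top is joined to each of their tops by a copy of $E_j$, and a new bottom is joined to their bottoms in the same way.

Let $X=E_J$, with its path metric $d_0$. The copies of $E_j$ and $R_j$ used in the construction are the *tiles of order $j$*. We continue to negative orders by subdivision. A segment splits into three segments, and a cube splits into $3^l$ cubes. A copy of $R_0$ splits into a central copy scaled by $1/3$, two segments and $3^l-1$ cubes.

By induction, the terminals of a tile of order $j$ are joined by a path of length $2\cdot3^j$, and every point of the tile is within that distance of its top. So all tiles of order $j$ have diameter at most $4\cdot3^j$.

We will also use two maps that do not increase length. The first sends $E_j$ onto $[-3^j,3^j]$, with the terminals going to the endpoints. The second sends $R_j$ into $[-3^j,3^j]^{l+1}$, with a point $y$ of its cube going to $(y,0)$ and the terminals going to $(0,\pm3^j)$. Both are built inductively. For $E_{j+1}$, concatenate the maps of the three pieces, using the last coordinate on the middle piece. For $R_{j+1}$, translate the maps of the copies of $R_j$. Then send each copy of $E_j$ onto the segment between the images of its terminals, which has length $2\cdot3^j$.

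To define the lens, we give each tile of order $j$ a centre $z\in\mathbb R^l$ and a nonzero slope $v\in\mathbb R^l$. The lens $f$ takes the values $z\pm3^jv$ at the terminals, equals $z+|v|y/2$ at a point $y$ of the cube, and is affine on edges. Start with any centre and slope for $E_J$. Children inherit their parent's slope, except for the copies of $E_j$ that connect the terminals of an $R_{j+1}$ with $j\ge0$. The slopes of these copies are forced to be $v\pm|v|k/2$, where $k\in\{-1,0,1\}^l$.

Put $S(T)=3^j|v|$ for a tile $T$ of order $j$ and slope $v$.

**Proposition 14.** *Let $T$ be a tile of order $j$.*

1. *Each child $T'$ of $T$ has $S(T')\le S(T)/2$, and $f$ oscillates by at most $4S(T)$ on $T$.*
2. *Each tile $T'$ of order $j$ that meets $T$ has $S(T)/3\le S(T')\le3S(T)$.*
3. *A path from $T$ to a disjoint tile of order $j$ has length at least $3^j$, and $f$ oscillates on it by at least $S(T)/6$.*

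*Proof.* (1) A child's slope has norm between $|v|/2$ and $3|v|/2$, and its centre is within $S(T)$ of $z$. Induction shows that $f(T)$ lies within $2S(T)$ of $z$.

(2) Tiles that meet along their cubes have equal slopes. Now consider a terminal created by subdividing a tile of slope $v$. Every later $R$-tile at this terminal has slope $v$, and an $E$-tile passes its slope unchanged to its children. So all tiles having this terminal have slopes of norm between $|v|/2$ and $3|v|/2$.

(3) Call a set a *gate* if it is a terminal of a tile of order $j$, or a maximal cube formed from the cubes of such tiles. Distinct tiles of order $j$ meet only in gates. Stop the path when it first reaches a tile disjoint from $T$.

Suppose that it meets two different gates. Then it has a subpath joining two different gates within one tile $T'$ that meets $T$. This subpath has length at least $3^j$, by the maps above. The values of $f$ at its ends differ by at least $S(T')/2\ge S(T)/6$.

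Otherwise the path leaves $T$ and reaches the disjoint tile through a single gate, which must be a cube. These two points are at least $2\cdot3^j$ apart in that cube, so their lens values differ by at least $S(T)$. Between them, the path stays in tiles attached to that cube. Projecting onto the cube shows that its length is at least $2\cdot3^j$. ∎

### 5.2 The Density-Based Covers

The width at a point will be comparable to the range of lens values on its tile. This is the analogue of the range over nearest neighbours that Ruscitti and McInnes use. Define
$$w^{(j)}(x)=\tfrac14\min_{T'\text{ of order }j}\big(S(T')/8+d_f(x,T')\big).$$
For $27^{-k-1}<t\le27^{-k}$, let $\mathcal V_t$ be a kerneled cover of width $w_t=w^{(J-3k)}$.

**Proposition 15.** *These widths are slowly varying and satisfy $w_{t/27}\le w_t/2$. Moreover, $d=3^{13-J}d_0$ is a uniformizing metric with $A=3^{19}$.*

*Proof.* Slow variation is immediate from the definition. On a tile $T$ of order $j$, Proposition 14 gives
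$$S(T)/96\le w^{(j)}\le S(T)/32.$$
Hence $w^{(j-3)}\le S(T)/256\le w^{(j)}/2$ on $T$.

Now let $j=J-3k$ and $x\in T$. A node containing $x$ lies within $d_f$-distance $S(T)/8$ of $x$. It is therefore covered by the tiles that meet $T$, and has $d_0$-diameter at most $12\cdot3^j$.

Conversely, let $T''\subset T$ be a tile of order $j-13$ containing $x$. The open $d_0$-ball of radius $3^{j-13}$ about $x$ is covered by the tiles of that order that meet $T''$. On these tiles,
$$d_f(x,\cdot)\le16S(T'')\le S(T)/512<w_t(x)/4.$$
So this ball lies in a node. The proposition follows because $t\le3^{j-J}<27t$. ∎

### 5.3 The Lower Bound

Lebesgue's covering theorem states that if a finite open cover of an $l$-cube has multiplicity at most $l$, then some member meets two opposite faces. We need a standard consequence: for any continuous map from the cube to $\mathbb R^{l-1}$, some connected subset of a fibre meets two opposite faces. To see this, pull back finer and finer covers of $\mathbb R^{l-1}$ of multiplicity $l$. Apply the theorem to the components of the preimages, and take a Hausdorff limit of the closures of the resulting sets.

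**Theorem 16.** *For every $l,J\ge1$, the family above satisfies the hypotheses of Theorem 13, case (a), with $A=3^{19}$ and $B=27$. Any lens $g:X\to\mathbb R^l$ that uniformizes it on $[3^{-J},1]$ has distortion $D\ge3^{-27}J$.*

*Proof.* The first statement is Proposition 15. For the second, put $h=3^{J-15}g_1/D$ and $K=3^{24}D$.

Points at $d_0$-distance less than $3^{-13}$ share a node of $\mathcal V_{3^{-J}}$, so their $g$-values differ by at most $2D3^{-J}$. Subdividing a shortest path gives
$$|h(x)-h(y)|\le1\qquad\text{whenever }d_0(x,y)\le1.\tag{5}$$

Consider the cube of a tile $R_j$ with $j\ge8$. It contains a connected set $\Gamma$ that meets two opposite faces and on which $g_2,\dots,g_l$ are constant. By Proposition 14 applied to the children of the tile, $\Gamma$ has $d_0$-diameter at least $3^{j-1}$. Its $d$-diameter therefore exceeds $At$ for $t=3^{j-8-J}$. So $\Gamma$ lies in no node of $\mathcal V_t$, and hence in no node of $\mathcal S_t(g)$. This forces $g_1$ to oscillate by at least $t/2$ on $\Gamma$. Thus
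$$h\text{ oscillates by at least }3^j/K\text{ on the cube of }R_j.\tag{6}$$

For an $E$-tile of order $i\ge0$, let $\sigma$ be the absolute difference of $h$ at its terminals, divided by $2\cdot3^i$. For a unit edge, let $\sigma$ be the absolute difference at its ends, and give the edge order $0$. By (5), we always have $0\le\sigma\le1$.

Take an $E$-tile $E$ of order $j+1$ with $3^j\ge4K$. The cube of its middle piece is a union of cubes of order $0$. By (5) and (6), $h$ oscillates by at least $3^j/(2K)$ on the set of their centres. So at some centre $o$, the value $h(o)$ differs by at least $3^j/(4K)$ from the average of $h$ at the two terminals of $E$. One of these terminals $x$ then satisfies
$$\frac{|h(x)-h(o)|}{3^{j+1}}\ge\sigma(E)+\frac1{12K}.$$

The route from $x$ to $o$ crosses copies of $E_j,E_{j-1},\dots,E_0$ and one unit edge, and has total length $3^{j+1}$. Weight these pieces by their share of the length. The mean of $\sigma$ is at least $\sigma(E)+1/(12K)$. The mean drop in order from $E$ is at most $\sum_{k\ge1}2k3^{-k}=3/2$. Some piece $E'$ therefore satisfies
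$$\sigma(E')-\sigma(E)\ge\frac{\operatorname{order}(E)-\operatorname{order}(E')}{18K}.$$

Start at $E_J$ and repeat this step until the order $i$ satisfies $3^{i-1}<4K$. At that point $i\le K$. Summing the inequalities gives $1\ge(J-K)/(18K)$, so $J\le19K\le3^{27}D$. ∎

Since $\Delta=3^J$ here, the distortion is $\Omega(\log\Delta)$. The Nagata constants of these examples depend only on $l$. The proof of Theorem 13 then shows that $D_\theta$ in Theorem 12 cannot in general be $o(1/\theta)$, for any $l$.

## 6. Conclusions and Future Research

### 6.1 Conclusions

Our construction rests on two ideas:

1. New oscillation is added only inside thin walls, where the lens has first been flattened.
2. The lens is kept close to rank one, so that a single wall flattens all of its coordinates.

For Mapper built from connected components, and up to mutual refinement of covers, we obtain the following answer to the question of Ruscitti and McInnes:

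1. A fixed, slowly varying density estimate can be absorbed into the lens at constant cost.
2. Under the hypotheses of Theorem 13, an estimate that changes with the resolution can also be absorbed without adding coordinates. The worst-case cost has order $\log\Delta$ for scalar lenses. In each higher dimension, its order lies between $\log\Delta$ and $\log\Delta\log\log\Delta$.

### 6.2 Future Research

We do not know whether the factor $\log\log\Delta$ is needed for $l\ge2$. It enters only through the cutoff estimate (2). Our lower bound concerns lenses with exactly $l$ coordinates, and it would be useful to know how much a few extra coordinates can save.

We have not analysed sampling error or clustering methods such as HDBSCAN, and the constants in Theorem 13 are far too large for computation. The formula in Theorem 6, however, is evaluated one point at a time, and could be tested directly with existing Mapper software.
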